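# Topological Limits of Routed Bottlenecks: Mixtures of Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of autoencoders sends each input to one of several experts, and each expert compresses it to a few coordinates. We study how many experts are needed when these bottlenecks may be narrower than the dimension of the data. We prove that experts of widths $k_1,\dots,k_c$ can encode all $m$-dimensional data to arbitrary precision if and only if $\sum_i\lceil k_i/2\rceil\ge m+1$. We then show that every compact $m$-manifold, even a cube, needs at least $2m/(k+1)-O(\sqrt m\log m)$ experts of width $k$. This is asymptotically twice the Borsuk–Ulam bound, and it is asymptotically optimal for each odd $k$. Finally, we derive the exact trade-off between the number and the widths of rounds of adaptive continuous measurements, for $m$-dimensional data and for sparse vectors.

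## 1. Introduction

Topology restricts what a neural network can pass through a narrow layer. Hajij and Istvan [9] describe both sides of this restriction for classification. Disjoint closed classes can always be separated by one continuous coordinate. But if a layer identifies two points, then a labeling that distinguishes them defeats all later layers.

The second observation matters most when a representation is fixed before the labels are known. The representation must then keep all distant points apart. For a single encoder on $m$-dimensional data, classical embedding theory gives $2m+1$ as the worst-case width. Routing offers a way around this bound: a gate selects one of $c$ experts, and only that expert's code is kept [11, 18]. How many experts make up for a given loss of width? To our knowledge this trade-off has not been determined.

In this article we give the following answers.

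1. Widths $k_1,\dots,k_c$ suffice for all $m$-dimensional data exactly when $\sum_i\lceil k_i/2\rceil\ge m+1$. Below this threshold there is a data set on which no mixture has smaller worst-case error than a constant output (Theorems 5.3 and 7.2).
2. For fixed odd $k$, every compact $m$-manifold needs $(1+o(1))\,2m/(k+1)$ experts of width $k$ (Theorem 7.4 and Corollary 7.5).
3. Adaptive rounds of widths $k_1,\dots,k_r$ suffice for all $m$-dimensional data exactly when $(k_1+1)\cdots(k_{r-1}+1)\lceil k_r/2\rceil\ge m+1$ (Theorem 8.2).

The first and third statements cover all widths. For even $k$, our bounds for an individual manifold differ by the asymptotic factor $1+1/k$. We do not close that gap.

## 2. Previous Work

Chart autoencoders were introduced by Schonsheck, Chen and Lai [18]. Paluzo-Hidalgo and Ike [17] study how many charts are required when the latent dimension equals the dimension of the manifold, a question related to Berstein's imbedding numbers [2]. Kvalheim and Sontag [14] prove limitations of a single autoencoder whose latent dimension is too small.

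Krieg, Novak and Ullrich [13] showed that $\lceil\log_2m\rceil+1$ adaptive continuous scalar measurements recover a vector of $\mathbb R^m$ to any precision, and asked for lower bounds. Ullrich [20] proved a Borsuk–Ulam theorem for that model. Those papers concern width one, whereas our subject is wider bottlenecks. Gromov's inequality for the Urysohn width of fibers [8], [1, Theorem 2.1] applies to all widths. For $m$-manifolds, arguments of these kinds give $\sum_i(k_i+1)\ge m+1$ for mixtures and $\prod_j(k_j+1)\ge m+1$ for rounds.

Our upper bound combines known ideas: colored covers [16], grouping colors as in [1], and recovering a measure from its moments. For odd widths, the worst-case lower bound also follows from Lemma 4.1(c) and the van Kampen–Flores theorem.

There are two new steps. Even widths require a covering lemma for products of arbitrary complexes. It extends the Hex theorem [6] and is in the spirit of Karasev's cup-product proofs of covering theorems [12]. Individual manifolds require applying an obstruction of Thom [19] many times inside one flag manifold.

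## 3. Background

All chains and cohomology groups have coefficients in $\mathbb F_2$. Dimension means covering dimension [4]. We use standard properties of cup products, Steenrod squares and duality [10], together with two published results.

**Colored covers** [16]. *A compact metric space of dimension at most $m$ has, for every $\varepsilon>0$, a finite open cover by sets of diameter less than $\varepsilon$ that splits into $m+1$ families of pairwise disjoint sets.* Shrinking the sets gives a closed cover with the same properties.

Let $V^d$ be the $d$-skeleton of the simplex with $2d+3$ vertices. A chain map is *augmented* if it sends every vertex to a sum of an odd number of points.

**Homological van Kampen–Flores theorem** [7, Section 2]. *For every augmented chain map $\varphi$ from the simplicial chains of $V^d$ to the singular chains of $\mathbb R^{2d}$, there are disjoint faces $\sigma,\tau$ such that the supports of $\varphi(\sigma)$ and $\varphi(\tau)$ meet.*

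## 4. Mixtures in a Topological Setting

### 4.1. Data and Thin Sets

By *$m$-dimensional data* we mean a compact set $\mathcal D$ of dimension at most $m$ in some $\mathbb R^n$, equipped with a norm. This includes compact $m$-manifolds and their finite unions. All widths are positive integers.

A closed set $A\subset\mathcal D$ is *$(k,\varepsilon)$-thin* if there is a continuous map $f:A\to\mathbb R^k$ such that
$$x,y\in A,\quad \|x-y\|\ge\varepsilon\quad\Longrightarrow\quad f(x)\ne f(y).\tag{4.1}$$

**Lemma 4.1.**

(a) A $(k,\varepsilon)$-thin set has a $(k,\varepsilon)$-thin closed neighborhood in $\mathcal D$.

(b) A finite disjoint union of $(k,\varepsilon)$-thin sets is $(k,\varepsilon)$-thin.

(c) If $A_i$ is $(k_i,\varepsilon)$-thin for $1\le i\le c$, then $\bigcup_iA_i$ is $\big(\sum_i(k_i+1)-1,\varepsilon\big)$-thin.

(d) If $f$ satisfies (4.1), there is a continuous $\gamma:\mathbb R^k\to\mathbb R^n$ with $\|\gamma(f(x))-x\|<\varepsilon$ on $A$.

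*Proof.* (a) Extend $f$ to $\mathcal D$ by Tietze's theorem. If (4.1) failed in every neighborhood of $A$, a limit of violating pairs would violate it in $A$.

(b) Translate the compact images so that they are disjoint.

(c) By the proof of (a), the extended maps $f_i$ satisfy (4.1) on open neighborhoods $U_i$ of $A_i$. Take a partition of unity $(t_i)$ on $\bigcup_iA_i$ subordinate to $(U_i)$. The map $(t_i,t_if_i)_{i\le c}$ takes values in the affine hyperplane $\sum_it_i=1$, which has the stated dimension. Two points with the same image lie in a common $U_i$ and have the same value of $f_i$.

(d) By compactness there is $\eta>0$ such that $|f(x)-f(y)|<\eta$ implies $\|x-y\|<\varepsilon$ on $A$. Cover $f(A)$ by finitely many open $\eta$-balls centered at points $f(x_l)$, and take a subordinate partition of unity $(\psi_l)$. Put $\gamma=\sum_l\psi_lx_l$ on $f(A)$ and extend it by Tietze's theorem. Then $\gamma(f(x))$ is a convex combination of points at distance less than $\varepsilon$ from $x$. ∎

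### 4.2. Mixture Encoders

A *mixture encoder* of widths $(k_1,\dots,k_c)$ consists of a continuous gate $G:\mathbb R^n\to\mathbb R^c$ and continuous encoders $f_i:\mathbb R^n\to\mathbb R^{k_i}$. Expert $i$ is responsible for the cell
$$A_i=\{x\in\mathcal D: G_i(x)=\max_lG_l(x)\}.$$
The mixture *resolves $\mathcal D$ at scale $\varepsilon$* if each $f_i$ satisfies (4.1) on $A_i$. Ties in the gate may therefore be broken in any way.

Every closed cover $A_1,\dots,A_c$ arises from a gate: take $G_i=-\operatorname{dist}(\cdot,A_i)$, with distance to the empty set defined as $1$. Hence a resolving mixture exists exactly when $\mathcal D$ is covered by sets $A_i$ that are $(k_i,\varepsilon)$-thin.

## 5. The Topological Encoding Problem

**Definition 5.1.** The widths $(k_1,\dots,k_c)$ are *sufficient* for $\mathcal D$ if, for every $\varepsilon>0$, some mixture of these widths resolves $\mathcal D$ at scale $\varepsilon$. We write $c(\mathcal D,k)$ for the least sufficient number of experts of width $k$.

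Sufficiency passes to closed subsets. By uniform continuity it is also invariant under homeomorphism. The next proposition gives its meaning for learning.

Following [9], a *topological labeling* is a finite collection of disjoint closed classes $\mathcal D_1,\mathcal D_2,\ldots\subset\mathcal D$. It has *margin $\varepsilon$* if distinct classes are at distance at least $\varepsilon$. A mixture *separates* the labeling if there are continuous heads $h_i:\mathbb R^{k_i}\to\mathbb R$ with $h_i\circ f_i=l$ on $A_i\cap\mathcal D_l$.

**Proposition 5.2.** For given widths, the following are equivalent.

1. The widths are sufficient for $\mathcal D$.
2. For every $\varepsilon>0$, a single mixture encoder separates all labelings of margin $\varepsilon$.
3. For every $\varepsilon>0$ there are continuous encoders $f_i$, continuous decoders $\gamma_i$, and an arbitrary routing function $i(x)$ with $\|\gamma_{i(x)}(f_{i(x)}(x))-x\|\le\varepsilon$ on $\mathcal D$.

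*Proof.* Suppose a mixture resolves $\mathcal D$ at scale $\varepsilon$, and take a labeling of margin $\varepsilon$. For each $i$ the compact sets $f_i(A_i\cap\mathcal D_l)$ are disjoint, so Tietze's theorem provides $h_i$. Conversely, if $x,y\in A_i$ violate (4.1), the labeling $\{x\},\{y\}$ cannot be separated. These are the two arguments of [9], applied within each cell, and they show that (1) and (2) are equivalent.

Lemma 4.1(d) shows that (1) implies (3). Given (3), the closed sets $\{x\in\mathcal D:\|\gamma_i(f_i(x))-x\|\le\varepsilon\}$ cover $\mathcal D$ and are $(k_i,\varepsilon')$-thin for every $\varepsilon'>2\varepsilon$. ∎

### 5.1. Existence of Mixture Encoders

**Theorem 5.3.** If $\sum_i\lceil k_i/2\rceil\ge m+1$, then $(k_1,\dots,k_c)$ is sufficient for all $m$-dimensional data.

*Proof.* Put $d_i=\lceil k_i/2\rceil$. Take a colored open cover at scale $\varepsilon$, a subordinate partition of unity $(\psi_U)$, and distinct real numbers $a_U$. Distribute the $m+1$ families among the experts, giving at most $d_i$ families to expert $i$. Let $\mathcal U_i$ be the collection of sets it receives, and put $t_i=\sum_{U\in\mathcal U_i}\psi_U$.

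The closed sets $A_i=\{t_i\ge1/c\}$ cover $\mathcal D$. For $x\in A_i$, the probability measure
$$\mu_x=\frac1{t_i(x)}\sum_{U\in\mathcal U_i}\psi_U(x)\,\delta_{a_U}$$
has at most $d_i$ atoms. Let $f_i(x)$ list its moments of orders $1,\dots,2d_i-1$. This uses at most $k_i$ coordinates.

If $f_i(x)=f_i(y)$, then $\mu_x-\mu_y$ has at most $2d_i$ atoms, and its moments of orders $0,\dots,2d_i-1$ vanish. Invertibility of Vandermonde matrices gives $\mu_x=\mu_y$. Thus $x$ and $y$ lie in a common $U$, and $\|x-y\|<\varepsilon$. ∎

## 6. Neural Networks as Mixture Encoders

Restricting the gate and the encoders to neural networks does not change the problem. The widths $k_i$ constrain only the codes, and the other layers may be wide.

**Proposition 6.1.** If a mixture resolves $\mathcal D$ at scale $\varepsilon$, then so does a mixture of the same widths whose gate and encoders are ReLU networks.

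*Proof.* Resolution means that, for each $i$, the function
$$\big(\max_lG_l(x)-G_i(x)\big)+\big(\max_lG_l(y)-G_i(y)\big)+|f_i(x)-f_i(y)|$$
is positive on the compact set $\{(x,y)\in\mathcal D^2:\|x-y\|\ge\varepsilon\}$. This persists under small uniform perturbations of $G$ and the $f_i$. ReLU networks are uniformly dense in the continuous maps on $\mathcal D$ [15]. ∎

The lower bounds that follow hold for all continuous maps, and hence for every depth and every continuous activation.

## 7. Shape of Data and the Number of Experts

### 7.1. The Hardest Data

The Hex theorem says that if $c$ open sets cover $[0,1]^c$, then for some $i$ the $i$-th set connects the two facets in direction $i$. We replace the intervals by arbitrary complexes, and the connecting path by a chain map.

**Lemma 7.1.** Let $V_1,\dots,V_c$ be finite connected simplicial complexes, and let $\pi_i$ be the projections of $X=V_1\times\dots\times V_c$. Suppose open sets $U_1,\dots,U_c$ cover $X$. Then for some $i$ there is an augmented chain map $\varphi$ from the simplicial chains of $V_i$ to the singular chains of $U_i$ such that $\varphi(\sigma)$ is supported in $U_i\cap\pi_i^{-1}(\sigma)$ for every face $\sigma$.

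*Proof.* Faces are closed and nonempty. We write $\tau\prec\sigma$ when $\tau$ is a face of $\sigma$ of codimension one.

Choose a triangulation $K$ of $X$ in which every product of faces is a subcomplex and every simplex lies in some $U_i$. Order its vertices. This defines simplicial cup products and turns simplicial chains into singular chains. Let $K_i$ be the subcomplex of simplices contained in $U_i$, so that $K=\bigcup_iK_i$.

*Step 1: a linear alternative.* For a subcomplex $L\subset K$, define
$$T_i^q(L)=\bigoplus_{\sigma\text{ a face of }V_i}C^{\,q+\dim\sigma}\big(L\cap\pi_i^{-1}(\sigma)\big),$$
$$(D\lambda)_\tau=\delta\lambda_\tau+\sum_{\sigma\succ\tau}\lambda_\sigma\big|_{L\cap\pi_i^{-1}(\tau)}.$$
Cochain groups of negative degree are zero. Over $\mathbb F_2$ we have $D^2=0$.

Fix a vertex $v_i$ of $V_i$. Let $p_i\in T_i^0(K)$ have the constant $0$-cochain $1$ as its $v_i$-component, and let its other components be zero. Then $Dp_i=0$.

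Suppose that the restriction of $p_i$ to $K_i$ is not in $DT_i^{-1}(K_i)$. Then some linear functional on $T_i^0(K_i)$ vanishes on $DT_i^{-1}(K_i)$ and equals $1$ on $p_i$. Such a functional is a family of chains
$$\varphi(\sigma)\in C_{\dim\sigma}\big(K_i\cap\pi_i^{-1}(\sigma)\big).$$
For every $\mu\in T_i^{-1}(K_i)$ we have
$$0=\langle D\mu,\varphi\rangle=\sum_\sigma\Big\langle\mu_\sigma,\ \partial\varphi(\sigma)+\sum_{\tau\prec\sigma}\varphi(\tau)\Big\rangle,$$
so $\varphi$ is a chain map. The equality $\langle p_i,\varphi\rangle=1$ says that $\varphi(v_i)$ has an odd number of points. Since $V_i$ is connected, the same holds at every vertex, and the lemma follows.

It remains to exclude the case in which every $p_i$ restricts to $D\mu_i$ on $K_i$ for some $\mu_i$. In that case extend $\mu_i$ by zero to $K$ and put
$$\theta_i=p_i+D\mu_i\in T_i^0(K).$$
Then $D\theta_i=0$, and all components of $\theta_i$ vanish on the simplices of $K_i$.

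*Step 2: a product invariant.* For a cell $\boldsymbol\sigma=\sigma_1\times\dots\times\sigma_c$, let $[\boldsymbol\sigma]$ be the sum of its top-dimensional simplices. Given $\lambda_i\in T_i^{q_i}(K)$, restrict their components to this cell and form
$$\omega_{\boldsymbol\sigma}=(\lambda_1)_{\sigma_1}\smile\dots\smile(\lambda_c)_{\sigma_c}.$$
When $\sum_iq_i=0$, set
$$\Phi(\lambda_1,\dots,\lambda_c)=\sum_{\boldsymbol\sigma}\langle\omega_{\boldsymbol\sigma},[\boldsymbol\sigma]\rangle.$$
When $\sum_iq_i=-1$, we claim that
$$\sum_i\Phi(\lambda_1,\dots,D\lambda_i,\dots,\lambda_c)=0.\tag{7.1}$$

By the Leibniz rule, the terms containing $\delta$ add up to $\sum_{\boldsymbol\sigma}\langle\delta\omega_{\boldsymbol\sigma},[\boldsymbol\sigma]\rangle$. The facets of $\boldsymbol\sigma$ are obtained by replacing one $\sigma_i$ by some $\tau\prec\sigma_i$. The restriction terms therefore add up to $\sum_{\boldsymbol\sigma}\langle\omega_{\boldsymbol\sigma},\partial[\boldsymbol\sigma]\rangle$. These two sums are equal, which proves (7.1).

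*Step 3: the contradiction.* Only the vertex $v_1\times\dots\times v_c$ contributes to $\Phi(p_1,\dots,p_c)$, so this value is $1$. All $p_i$ and $\theta_i$ are $D$-closed. By (7.1) we may replace $p_i$ by $\theta_i$, one index at a time, without changing the value. Hence $\Phi(\theta_1,\dots,\theta_c)=1$.

However, every simplex of $K$ lies in some $K_i$ together with all its faces. On that simplex the $i$-th factor of the cup product vanishes. Thus $\Phi(\theta_1,\dots,\theta_c)=0$, a contradiction. ∎

Realize $V^d$ in the standard simplex of $\mathbb R^{2d+3}$. On a product of such complexes use the norm $\|x\|=\max_i\|\pi_i(x)\|_1$. Every point of the product has norm $1$, and its diameter is $2$.

**Theorem 7.2.** Let $d_i=\lceil k_i/2\rceil$. No mixture of widths $(k_1,\dots,k_c)$ resolves
$$X=V^{d_1}\times\dots\times V^{d_c}$$
at scale $2$. Consequently, these widths are sufficient for all $m$-dimensional data if and only if
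$$\sum_{i=1}^c\lceil k_i/2\rceil\ge m+1.$$

*Proof.* Suppose such a mixture exists. By Lemma 4.1(a), there is an open cover $(U_i)$ of $X$ with continuous maps $f_i:U_i\to\mathbb R^{k_i}\subset\mathbb R^{2d_i}$ that distinguish points at distance $2$. Take $i$ and $\varphi$ from Lemma 7.1.

If $\sigma,\tau$ are disjoint faces of $V^{d_i}$, then every point of $\pi_i^{-1}(\sigma)$ is at distance $2$ from every point of $\pi_i^{-1}(\tau)$. The augmented chain map $(f_i)_\#\circ\varphi$ therefore sends disjoint faces to chains with disjoint supports. This contradicts the homological van Kampen–Flores theorem.

Since $\dim X=\sum_id_i$, the widths fail on some $m$-dimensional data whenever $\sum_id_i\le m$. Theorem 5.3 gives the converse. ∎

By the last step of the proof of Proposition 5.2, every mixture of autoencoders of these widths has worst-case error at least $1$ on $X$, whatever its routing rule. The constant output $0$ already achieves error $1$.

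### 7.2. Every Manifold

The set $X$ has singularities, and one might expect a flat cube to be much easier. For a single expert it is, since width $m$ replaces width $2m+1$. We now show that this factor of two disappears when there are many experts.

We need a case of Thom's embedding obstruction [19], and we include its proof.

**Lemma 7.3.** Let $j\in\{1,2,4,\dots\}$, and let $W\subset\mathbb R^{2j-1}$ be a compact smooth submanifold with boundary, of codimension zero. Then $y^j=0$ for every $y\in H^1(W)$.

*Proof.* View $W$ inside the sphere $S=S^{2j-1}$, and consider
$$e:H^*(W,\partial W)\cong H^*(S,S\setminus\operatorname{int}W)\longrightarrow\widetilde H^*(S)=\mathbb F_2.$$
This map vanishes outside degree $2j-1$, and in that degree it is evaluation on the fundamental class. It commutes with the total Steenrod square, which acts as the identity on $\widetilde H^*(S)$. Thus $e(\operatorname{Sq}z)=e(z)$ for all $z$.

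If $y^j\ne0$, Lefschetz duality gives $u\in H^{j-1}(W,\partial W)$ with $e(y^ju)=1$. The finite sum $a=y+y^2+y^4+\cdots$ satisfies $\operatorname{Sq}a=y$. By the Cartan formula and comparison of degrees,
$$1=e(au)=e(\operatorname{Sq}(au))=e(y\operatorname{Sq}^{j-1}u)=e(yu^2).$$
The image $\bar u$ of $u$ in $H^{j-1}(W)$ is the restriction of $e(u)=0$. Hence $u^2=\bar u\,u=0$, a contradiction. ∎

A projective space has high nonzero powers of a degree-one class, but it may need twice its own dimension to embed. A flag manifold has many such powers and embeds with small codimension.

**Theorem 7.4.** Suppose that $\mathcal D$ contains a homeomorphic copy of $[0,1]^m$, where $m\ge1$. If widths $k_1,\dots,k_c\le k$ are sufficient for $\mathcal D$, then
$$\sum_{i=1}^c(k_i+1)>2m-4(k+1)\sqrt m\,\log_2(2m).$$

*Proof.* Let $q$ be the largest integer with $q(q+1)/2\le m$. Let $F$ be the set of real symmetric $q\times q$ matrices with eigenvalues $1,\dots,q$. It is a compact smooth submanifold of $\mathbb R^m$. Thus $\mathcal D$ contains a copy of $F$, and the widths are sufficient for $F$.

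Eigenlines identify $F$ with the manifold of complete flags in $\mathbb R^q$. This is a tower of projective bundles with fibers $\mathbb{RP}^{q-1},\dots,\mathbb{RP}^1$. By the Leray–Hirsch theorem, the first Stiefel–Whitney classes $x_a\in H^1(F)$ of the tautological lines, suitably numbered, satisfy
$$\prod_{a=1}^{q-1}x_a^{\,a}\ne0\tag{7.2}$$
(see also [3]).

For each $1\le a<q$ and each power of two $j$ in the binary expansion of $a$, create a *bin* $(a,j)$ of capacity $2j$. The total capacity is $q(q-1)$. The number $b$ of bins is at most $q\log_2q$. Give expert $i$ the size $k_i+1$, and suppose that
$$\sum_i(k_i+1)\le q(q-1)-(k+1)b.\tag{7.3}$$
Then the experts can be placed in the bins one after another. Indeed, if some expert fitted nowhere, every bin would have free space less than $k+1$, and the size already placed would exceed the right side of (7.3).

Choose $\rho>0$ such that the open $\rho$-neighborhood $N$ of $F$ in $\mathbb R^m$ has a retraction $R:N\to F$. By Lemma 4.1(a), there are $(k_i,\rho)$-thin sets $A_i\subset F$ whose interiors cover $F$. Let $B_{a,j}$ be the union of the sets whose experts lie in bin $(a,j)$. By Lemma 4.1(c), it is $(2j-1,\rho)$-thin.

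We claim that $x_a^{\,j}$ vanishes on $B=B_{a,j}$. Take $f:B\to\mathbb R^{2j-1}$ and $\gamma$ as in Lemma 4.1(d). Choose a compact smooth codimension-zero submanifold $W$ with
$$f(B)\subset W\subset\gamma^{-1}(N).$$
The segment from $x\in B$ to $\gamma(f(x))$ lies in $N$. Hence the inclusion $B\to F$ is homotopic to $R\circ\gamma\circ f$, which factors through $W$. Lemma 7.3 proves the claim.

Each class $x_a^{\,j}$ therefore lifts to $H^j(F,\operatorname{int}B_{a,j})$. These interiors cover $F$, so the product of the classes over all bins is zero. But that product is (7.2). Hence (7.3) is false.

Maximality of $q$ gives $q(q-1)\ge2m-4q$, and $q\le\sqrt{2m}$. Since $k+1\ge2$ and $\log_2(2m)\ge1$, we obtain
$$\sum_i(k_i+1)>2m-4q-(k+1)q\log_2q\ge2m-\tfrac52(k+1)\sqrt{2m}\,\log_2(2m).$$
The theorem follows because $\tfrac52\sqrt2<4$. ∎

Together with Theorem 5.3, this gives the following.

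**Corollary 7.5.** Every nonempty compact $m$-manifold $M$, with or without boundary, satisfies
$$\frac{2m}{k+1}-4\sqrt m\,\log_2(2m)<c(M,k)\le\Big\lfloor\frac m{\lceil k/2\rceil}\Big\rfloor+1.$$
In particular, $c(M,k)=(1+o(1))\,2m/(k+1)$ uniformly in $M$ as $m\to\infty$, provided that $k=o(\sqrt m/\log m)$ and either $k$ is odd or $k\to\infty$.

## 8. Adaptive Measurements as Mixture Encoders

We finish by allowing the routing itself to proceed in stages. An *adaptive scheme* of widths $(k_1,\dots,k_r)$ evaluates in round $j$ a continuous map $\mathcal D\to\mathbb R^{k_j}$. The choice of this map may depend arbitrarily on the earlier answers. The scheme *resolves $\mathcal D$ at scale $\varepsilon$* if points at distance at least $\varepsilon$ give different answer sequences. Having such a scheme for every $\varepsilon$ is equivalent to recovery with arbitrary precision. The model of [13] is the case in which all $k_j=1$.

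**Proposition 8.1.** Put $c=\prod_{j<r}(k_j+1)$. An adaptive scheme of widths $(k_1,\dots,k_r)$ can resolve $\mathcal D$ at scale $\varepsilon$ if and only if $\mathcal D$ is a union of $c$ sets that are $(k_r,\varepsilon)$-thin.

*Proof.* We use induction on $r$. The case $r=1$ is the definition. Let $r>1$ and $c'=c/(k_1+1)$, and say thin for $(k_r,\varepsilon)$-thin.

Given a cover, divide it into $k_1+1$ groups of $c'$ sets, with unions $B_0,\dots,B_{k_1}$. Measure the distances to $B_1,\dots,B_{k_1}$, as in [13]. If a distance is zero, the input lies in the corresponding set. Otherwise it lies in $B_0$. Continue on that set by induction, extending the later measurements to $\mathcal D$ by Tietze's theorem.

Conversely, let $f$ be the first measurement of a resolving scheme. By induction each fiber $f^{-1}(y)$ is a union of $c'$ thin sets. By Lemma 4.1(a) and compactness, $y$ has an open neighborhood $O_y$ whose preimage is covered by $c'$ thin sets.

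The compact set $f(\mathcal D)$ has dimension at most $k_1$. Cover it by $k_1+1$ finite families of pairwise disjoint closed sets, each set lying in some $O_y$. Write the preimage of each set as a union of $c'$ thin sets. For each family and each $l\le c'$, the $l$-th thin sets are pairwise disjoint, so their union is thin by Lemma 4.1(b). These $(k_1+1)c'$ unions cover $\mathcal D$. ∎

Theorem 7.2 and Corollary 7.5 now give the trade-off between rounds and widths.

**Theorem 8.2.** Adaptive schemes of widths $(k_1,\dots,k_r)$ recover all $m$-dimensional data to arbitrary precision if and only if
$$(k_1+1)\cdots(k_{r-1}+1)\,\lceil k_r/2\rceil\ge m+1.$$
For fixed odd $k\ge3$, the largest $m$ for which $r$ rounds of width $k$ recover $[0,1]^m$ to arbitrary precision is $(\tfrac12+o(1))(k+1)^r$ as $r\to\infty$.

As an example, let $S_{s,n}$ be the set of vectors in the $\ell_1$ unit ball of $\mathbb R^n$ with at most $s\ge1$ nonzero coordinates.

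**Corollary 8.3.** A mixture of $c$ experts of width $k$ is sufficient for $S_{s,n}$ for all $n$ if and only if
$$c\lceil k/2\rceil\ge\begin{cases}s,&k\text{ even},\\ s+1,&k\text{ odd}.\end{cases}$$
The same criterion holds for adaptive schemes, with $c=\prod_{j<r}(k_j+1)$ and $k=k_r$.

*Proof.* Let $k$ be even. Every finite complex of dimension at most $s-1$ embeds in $S_{s,n}$ for large $n$, so Theorem 7.2 gives necessity. For sufficiency, the vectors of norm one in $S_{s,n}$ form $(s-1)$-dimensional data. Theorem 5.3 covers them by $c$ sets that are $(k-1,\varepsilon)$-thin, with maps $f_i$. The cones over these sets are $(k,\varepsilon)$-thin by means of $tx\mapsto(t,tf_i(x))$, for $0\le t\le1$.

Let $k$ be odd. Sufficiency is Theorem 5.3. Suppose the widths were sufficient for $S_{s,3s}$ while $c(k+1)\le2s$. Lemma 4.1(c) would give a continuous map $f:S_{s,3s}\to\mathbb R^{2s-1}$ that distinguishes points at $\ell_1$ distance $1$.

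We exclude this by the argument of Flores [5]. View $S^{2s-1}$ as the unit sphere in the subspace of $(\mathbb R^3)^s$ where every block has mean zero. Subtract from each block its median, and normalize the resulting nonzero vector in $\ell_1$. This defines an odd continuous map $z$ on the sphere. Its positive and negative parts $z^+,z^-$ lie in $S_{s,3s}$ and are at distance $1$. By the Borsuk–Ulam theorem, the odd map $f(z^+)-f(z^-)$ has a zero, a contradiction.

The statement about adaptive schemes follows from Proposition 8.1. ∎

These results lead to two observations about architecture.

1. In the worst case, an expert of even width is worth no more than one with a coordinate fewer. Ten-dimensional data can require eleven experts of width one or two, and six experts of width three or four.
2. With one expert, the shape of an $m$-manifold can change the necessary width by a factor of two. With experts of fixed odd width, its shape changes their necessary number only by $O(\sqrt m\log m)$.

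## References

[1] A. Balitskiy and A. Berdnikov, *Waist of maps measured via Urysohn width*, arXiv:2009.04558.

[2] I. Berstein, *On imbedding numbers of differentiable manifolds*, Topology 7 (1968).

[3] A. Borel, *La cohomologie mod 2 de certains espaces homogènes*, Comment. Math. Helv. 27 (1953).

[4] R. Engelking, *Theory of Dimensions, Finite and Infinite*, Heldermann, 1995.

[5] A. Flores, *Über n-dimensionale Komplexe, die im $R_{2n+1}$ absolut selbstverschlungen sind*, Ergeb. Math. Kolloq. 6 (1933/34).

[6] D. Gale, *The game of Hex and the Brouwer fixed-point theorem*, Amer. Math. Monthly 86 (1979).

[7] X. Goaoc, P. Paták, Z. Patáková, M. Tancer and U. Wagner, *Bounding Helly numbers via Betti numbers*, in A Journey Through Discrete Mathematics, Springer, 2017.

[8] M. Gromov, *Width and related invariants of Riemannian manifolds*, Astérisque 163–164 (1988).

[9] M. Hajij and K. Istvan, *Topological deep learning: classification neural networks*, arXiv:2102.08354.

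[10] A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.

[11] G. Hinton, P. Dayan and M. Revow, *Modeling the manifolds of images of handwritten digits*, IEEE Trans. Neural Networks 8 (1997).

[12] R. Karasev, *Covering dimension using toric varieties*, Topology Appl. 177 (2014).

[13] D. Krieg, E. Novak and M. Ullrich, *How many continuous measurements are needed to learn a vector?*, arXiv:2412.06468.

[14] M. Kvalheim and E. Sontag, *Autoencoding dynamics: topological limitations and capabilities*, arXiv:2511.04807.

[15] M. Leshno, V. Lin, A. Pinkus and S. Schocken, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks 6 (1993).

[16] P. Ostrand, *Dimension of metric spaces and Hilbert's problem 13*, Bull. Amer. Math. Soc. 71 (1965).

[17] E. Paluzo-Hidalgo and Y. Ike, *Learning tangent bundles and characteristic classes with autoencoder atlases*, arXiv:2602.22873.

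[18] S. Schonsheck, J. Chen and R. Lai, *Chart auto-encoders for manifold structured data*, arXiv:1912.10094.

[19] R. Thom, *Espaces fibrés en sphères et carrés de Steenrod*, Ann. Sci. École Norm. Sup. 69 (1952).

[20] M. Ullrich, *A Borsuk–Ulam theorem for adaptive continuous measurements*, arXiv:2610.33781.
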